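# Knots that survive the bootstrap: The Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grenander estimator of a decreasing density is a step function whose jump points, or knots, are observations. Their number is of order $n^{1/3}$. We ask how many of them reappear when the estimator is recomputed from a bootstrap sample. On an interior interval the answer is asymptotically $\kappa n^{1/9}\int|f'|^{8/9}f^{-7/9}$. The $m$ out of $n$ bootstrap has a sharp threshold at $m=n/3$, below which no knot reappears. Two independent $n$ out of $n$ replicates are exactly critical: given the data, their common knots converge to a Poisson process with mean measure proportional to $d(-\log f)$. These results follow from one conditional Poisson approximation, which also covers subsampling and the Bayesian bootstrap. We also show that, as observations are added to a sample of size $n$, the last sample size at which any of its knots is again a knot is $4n+o_P(n)$.

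## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a nonincreasing density $f$ on $[0,\infty)$, with distribution function $F$. Grenander's (1956) estimator $\tilde f_n$ is the slope of the least concave majorant of the empirical distribution function (EDF) of $X_1,\ldots,X_n$. It is a histogram that selects its own bin edges from among the observations. We call these edges *knots*. For uniform $f$ there are about $\log n$ of them [Sparre Andersen (1954)]. For smooth, strictly decreasing $f$ their number is of order $n^{1/3}$ and is asymptotically normal [Groeneboom (2011)]. In regression, the number of steps measures the degrees of freedom of the fit [Meyer and Woodroofe (2000)].

The bootstrap does not estimate the law of $n^{1/3}\{\tilde f_n(t_0)-f(t_0)\}$ consistently. This was shown by Kosorok (2008) and by Sen, Banerjee and Woodroofe (2010). Abrevaya and Huang (2005) treat related estimators, and Cattaneo, Jansson and Nagasawa (2024) give a general remedy. Theorem 3.2 of Sen, Banerjee and Woodroofe identifies the cause. The localized bootstrap EDF converges to the sum of a fresh Brownian motion and the process that drives the original estimator, so a bootstrap estimator retains some of the noise in the data. Since it also selects its knots from the same observations, one may ask whether it selects the same ones.

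The Brownian limit does not give this count. A common vertex of the two limiting majorants would be a two-sided cone point, of angle less than $\pi$, of a planar Brownian motion with drift, and no such points exist; see Evans (1985). But the limit describes only one of about $n^{1/3}$ windows, and an event that is rare in each window may occur in many of them. We know of no earlier result on common knots.

We determine their distribution. Consider two weighted versions of $\tilde f_n$ whose local noises have correlation $\rho\in(0,1)$, and put

$$
\alpha=\frac{\pi}{\arccos(-\rho)}\in(1,2),\qquad \beta=\frac{2\alpha}{3}. \tag{1.1}
$$

Given the data, the number of common knots in a set $B$ is asymptotically Poisson, in total variation, with a nonrandom mean

$$
\mu_n\sim\kappa\,n^{1-\beta}\int_B|f'(x)|^{\beta}f(x)^{1-2\beta}\,dx. \tag{1.2}
$$

The constant $\kappa\in(0,\infty)$ does not depend on $f$ or $B$. For $\tilde f_n$ and one bootstrap replicate, $\rho=2^{-1/2}$ and $1-\beta=1/9$. For two replicates, $\rho=1/2$ and $\beta=1$, so that $n$ drops out of (1.2).

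The main outside tool is the theory of random walks in cones of Denisov and Wachtel (2015), which supplies the exponent $\alpha$. The case $\rho=1/2$ is familiar from the pursuit of one walker by two others [Bramson and Griffeath (1991)]. To apply this theory we must allow curved boundaries, unknown supporting slopes and conditioning on the data. The Poisson approximation uses the Chen–Stein method in the form of Arratia, Goldstein and Gordon (1989), with an added weight that accounts for fixed sample sizes.

The random walk estimates are in Section 2, and Section 3 applies them to resampling. Section 4 treats a growing sample, and Section 5 discusses the results. Two lemmas are proved in the Appendix.

## 2. Two random walks under a curved boundary

Throughout, $c$ and $C$ are positive constants that may change from line to line. Inequalities between vectors are coordinatewise, $|\cdot|$ is the maximum norm, $\mathbf 1=(1,1)$ and $Q=(0,\infty)^2$.

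Let $\xi=(\xi_1,\xi_2)$ have independent nonnegative coordinates, each with mean one and a finite exponential moment. Put $\sigma_r^2=E\xi_r^2\ge1$ and suppose that $\sigma_2>1$. Let $T_j=(T_{j,1},T_{j,2})$ be the partial sums of independent copies of $\xi$. Independently, let $\Gamma_j$ be the partial sums of standard exponential variables. For a sign $s=\pm$, let

$$
S_j=s(\Gamma_j\mathbf 1-T_j).
$$

The steps have mean zero, and their covariance matrix $\Sigma$ has diagonal entries $\sigma_1^2,\sigma_2^2$ and off-diagonal entry $1$. Their correlation is

$$
\rho=1/(\sigma_1\sigma_2), \tag{2.1}
$$

and $\alpha,\beta$ are defined by (1.1).

### 2.1. Exit from the quadrant

For real $\varepsilon$, put

$$
\tau(\varepsilon)=\inf\{j\ge1:S_j+\varepsilon\Gamma_j\mathbf 1\notin Q\},\qquad \tau=\tau(0),\qquad Z_k=\frac{|\Gamma_k-k|+|S_k|}{\sqrt k}.
$$

**Lemma 2.1.** (i) *As $k\to\infty$, $k^{\alpha/2}P(\tau>k)\to V_s\in(0,\infty)$. Given $\tau>k$, $S_k/\sqrt k$ converges in law to a vector $\zeta$ whose density is positive on $Q$ and depends only on $\Sigma$.*

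(ii) *For $k\ge1$ and $z\ge0$, $P(\tau>k,\,Z_k\ge z)\le Ck^{-\alpha/2}e^{-cz}$.*

The Appendix derives this from the theorems of Denisov and Wachtel. A small drift can then be removed by an exact change of measure.

**Lemma 2.2.** *There is an $\eta_0\in(0,\frac12]$ with the following property. If $k\ge1$ and $|\varepsilon|\sqrt k\le\eta_0$, there is a random variable $D_\varepsilon>0$ such that, for all measurable $\Psi\ge0$ and all $z\ge0$,*

$$
E[\Psi(S_k+\varepsilon\Gamma_k\mathbf 1);\,\tau(\varepsilon)>k]=E[D_\varepsilon\Psi(S_k);\,\tau>k], \tag{2.2}
$$

$$
|\log D_\varepsilon|\le C|\varepsilon|\sqrt k\,(1+Z_k),\qquad E[1+D_\varepsilon;\,\tau>k,\,Z_k\ge z]\le Ck^{-\alpha/2}e^{-cz}. \tag{2.3}
$$

*Moreover, for all $k\ge0$ and $\varepsilon\ge0$,*

$$
P[\tau(\varepsilon)>k]\le C\{(1+k)^{-1/2}+\varepsilon\}^{\alpha}. \tag{2.4}
$$

**Proof.** Multiplying the first $k$ exponential variables by $1+s\varepsilon$ changes $S_j$ into $S_j+\varepsilon\Gamma_j\mathbf 1$ for $j\le k$. This gives (2.2) with the likelihood ratio

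$$
D_\varepsilon=(1+s\varepsilon)^{-k}\exp\{s\varepsilon\Gamma_k/(1+s\varepsilon)\}.
$$

Since $|\log D_\varepsilon|\le2|\varepsilon||\Gamma_k-k|+Ck\varepsilon^2$, the first bound in (2.3) holds. The second follows from Lemma 2.1(ii) if $\eta_0$ is small.

Taking $\Psi=1$ gives (2.4) when $\varepsilon\sqrt k\le\eta_0$. Otherwise, reduce $k$ to $\lfloor\eta_0^2/\varepsilon^2\rfloor$. The bound is trivial if this number or $k$ is zero. ∎

### 2.2. Convergence of the extreme slopes

Let $N\to\infty$ along a sequence, and let $H$ satisfy $H/N\to\infty$ and $H=o(N^{3/2})$. Let $\phi^s$ be functions, depending on $N$, for which

$$
s\{\phi^s(u)-u\}=N^{-3/2}u^2\{1+o(1)\}\quad\text{uniformly in }0<u\le H. \tag{2.5}
$$

Define $R^s=(R^s_1,R^s_2)$ by

$$
R^s_r=\sqrt N\max_{j\ge1:\ \Gamma_j\le H}s\Bigl\{\frac{T_{j,r}}{\phi^s(\Gamma_j)}-1\Bigr\}, \tag{2.6}
$$

with $R^s=0$ if $\Gamma_1>H$.

**Proposition 2.3.** (i) *For large $N$ and all $a\in\mathbb R^2$ with $|a|\le N^{1/4}$,*

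$$
N^{\alpha/2}P(R^s\le a)\le C(1+|a|)^\alpha\exp\{-c\max(0,-a_1,-a_2)\}.
$$

(ii) *There is a continuous function $G:\mathbb R^2\to(0,\infty)$, depending only on $\Sigma$, such that $N^{\alpha/2}P(R^s\le a)\to V_sG(a)$ for every $a$.*

**Proof.** Put

$$
g(u)=s\{\phi^s(u)-u\}\mathbf 1+N^{-1/2}\phi^s(u)\,a.
$$

If $\Gamma_1\le H$, then $R^s\le a$ means that $S_j+g(\Gamma_j)\ge0$ whenever $\Gamma_j\le H$. Let

$$
b=1+|a|,\qquad \varepsilon=2bN^{-1/2},\qquad 0<\delta\le\delta_0=\eta_0^2/(4b^2),\qquad k=\lfloor\delta N\rfloor.
$$

Then $\varepsilon\sqrt k\le2b\sqrt\delta\le\eta_0$, and $|g(u)|\le\varepsilon u$ for $u\le N$. Outside $\{\Gamma_k>N\}$, which has probability at most $e^{-cN}$, we therefore have, almost surely,

$$
\{\tau(-\varepsilon)>k\}\subseteq\{S_j+g(\Gamma_j)\ge0,\ 1\le j\le k\}\subseteq\{\tau(\varepsilon)>k\}. \tag{2.7}
$$

(i) Take $\delta=\delta_0$. Then (2.4) and (2.7) give the bound without the exponential factor.

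Suppose next that $a_r=-y$ with $y\ge60$, and let $j=\lfloor N\rfloor$. Except with probability $e^{-cN}$, we have $N/2\le\Gamma_j\le2N$, and hence $g_r(\Gamma_j)\le(5-y/3)\sqrt N\le-y\sqrt N/4$. Then $R^s\le a$ requires $\tau(\varepsilon)>k$ and one of

$$
S_{k,r}+\varepsilon\Gamma_k\ge y\sqrt N/8,\qquad S_{j,r}-S_{k,r}\ge y\sqrt N/8.
$$

Each alternative contributes at most $Ck^{-\alpha/2}e^{-cy}$. For the first, use (2.2) and (2.3). For the second, use independence, (2.4) and Bernstein's inequality. Finally, $k^{-\alpha/2}\le Cb^\alpha N^{-\alpha/2}$, and the terms $e^{-cN}$ are absorbed because $y\le N^{1/4}$.

(ii) Fix $a$ and $\delta$. Condition on the first $k$ steps, and suppose that $|\Gamma_k/N-\delta|\le N^{-1/4}$. This fails with probability at most $e^{-c\sqrt N}$. The constraints with $j\ge k$ say that $S_k/\sqrt N+m_N\ge0$, where, coordinatewise,

$$
m_N=N^{-1/2}\min_{j\ge k:\ \Gamma_j\le H}\{S_j-S_k+g(\Gamma_j)\}.
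$$

Let $\mathbb W$ be Brownian motion with covariance $\Sigma$. Uniformly in the conditioning, $m_N$ converges in law to

$$
m=\min_{t\ge\delta}\{\mathbb W(t-\delta)+t^2\mathbf 1+ta\}.
$$

For the minimum over $j\le t_1N$, this is Donsker's theorem and the law of large numbers. For large $t\le H/N$ we have $N^{-1/2}g_r(Nt)\ge t^2/2$. Kolmogorov's inequality on dyadic blocks then shows that the indices $j>t_1N$ affect the minimum with a probability that vanishes as $t_1\to\infty$, uniformly in large $N$.

The coordinates of $m$ have no atoms, by the Cameron–Martin theorem on bounded intervals. Hence $\Psi_\delta(z)=P(z+m\ge0)$ is continuous in $(z,a)$ and nondecreasing in $z$. By Pólya's theorem, the conditional probability of $z+m_N\ge0$ converges to $\Psi_\delta(z)$ uniformly in $z$. Using (2.7), the monotonicity of $\Psi_\delta$ and (2.2), we obtain, up to terms $o(N^{-\alpha/2})$,

$$
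E[D_{-\varepsilon}\Psi_\delta(S_k/\sqrt N);\tau>k]\le P(R^s\le a)\le E[D_{\varepsilon}\Psi_\delta(S_k/\sqrt N);\tau>k].
$$

Put $G_\delta(a)=\delta^{-\alpha/2}E\Psi_\delta(\sqrt\delta\,\zeta)>0$, and split the expectations according to whether $Z_k<z$. By (2.3) and Lemma 2.1(i), every limit point of $N^{\alpha/2}P(R^s\le a)/V_s$ lies between

$$
e^{-\omega}\{G_\delta(a)-\omega'\}\quad\text{and}\quad e^{\omega}G_\delta(a)+\omega', \tag{2.8}
$$

where $\omega=Cb\sqrt\delta(1+z)$ and $\omega'=C\delta^{-\alpha/2}e^{-cz}$. Here $c$ and $C$ do not depend on $a$, $\delta$ or $z$.

Taking $\delta=\delta_0$ and $z$ large shows that the limit points are positive and finite. Now take $z=\delta^{-1/4}$ and let $\delta\to0$. Then $\omega,\omega'\to0$, so there is only one limit point, namely $G(a)=\lim_{\delta\to0}G_\delta(a)$. By (i), $G$ is locally bounded. Thus (2.8) shows that $G_\delta\to G$ locally uniformly, and $G$ is continuous. ∎

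**Corollary 2.4.** *If $R^+$ and $R^-$ are independent, then*

$$
N^\alpha P\bigl[R^++R^-<0,\ |R^+|\vee|R^-|\le N^{1/5}\bigr]\to\kappa_0\in(0,\infty),
$$

*where $\kappa_0$ depends only on the law of $\xi$.*

**Proof.** By Proposition 2.3(ii), the measures $N^{\alpha/2}P(R^s\in\cdot)/V_s$ converge vaguely to the measure $\nu$ whose masses on rectangles are the increments of $G$. It charges no horizontal or vertical line, so the boundary of $\{(a,a'):a+a'<0\}$ is null for $\nu\otimes\nu$.

Suppose that $R^++R^-<0$ and $i<|R^+|\vee|R^-|\le i+1$, where $i\le N^{1/5}$. Then all four coordinates are at most $i+1$, and one is below $-i$. By Proposition 2.3(i), this has probability at most $CN^{-\alpha}(i+2)^{2\alpha}e^{-ci}$. These bounds are summable in $i$, so the limit exists and is

$$
\kappa_0=V_+V_-\,(\nu\otimes\nu)\{a+a'<0\}<\infty. \tag{2.9}
$$

Part (i) also gives $\nu\{a\le-\mathbf 1\}=G(-\mathbf 1)>0$, and hence $\kappa_0>0$. ∎

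## 3. Common knots under resampling

From now on, $I=[x_1,x_2]\subset(0,\infty)$ with $x_1<x_2$, and $f$ is continuously differentiable with $f'<0$ on an open interval containing $I$. We fix a Borel set $B\subseteq I$ of positive Lebesgue measure.

### 3.1. Generalities

Given weights $w_1,\ldots,w_n\ge0$, the weighted Grenander estimator is the left derivative of the least concave majorant of $W(y)=\sum_iw_i1\{X_i\le y\}$ on $[0,\infty)$, up to a normalization that does not affect its knots. A point $x$ is a knot exactly when

$$
\sup_{y>x}\frac{W(y)-W(x)}{y-x}<\inf_{0\le y<x}\frac{W(x)-W(y)}{x-y}. \tag{3.1}
$$

A *scheme* is a weight vector $w$, independent of the data, of one of the following types. Each type has an associated variable $\xi$ of mean one, and we write $\sigma^2=E\xi^2$.

(a) The $w_i$ are independent copies of $\xi\ge0$, which has a finite exponential moment. The choice $\xi\equiv1$ gives $\tilde f_n$, with $\sigma^2=1$. Exponential $\xi$ gives the Bayesian bootstrap, with $\sigma^2=2$.

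(b) The vector $\lambda w$ counts $m=\lambda n+O(1)$ draws from the EDF, where $0<\lambda<\infty$. Here $\lambda\xi$ is Poisson$(\lambda)$ and $\sigma^2=1+1/\lambda$.

(c) The vector $\lambda w$ counts $m=\lambda n+O(1)$ draws without replacement, where $0<\lambda<1$. Here $\lambda\xi$ is Bernoulli$(\lambda)$ and $\sigma^2=1/\lambda$.

Apply two independent schemes to the same data. Let $\xi_1,\xi_2$ be their associated variables, and suppose that $\sigma_2>1$. Write $K_n(B)$ for the number of common knots in $B$, and $P^*$ for conditional probability given the data.

### 3.2. Localization

We first work in a *Poisson model*. Take a unit-rate Poisson process on $\mathbb R$, with points $v_i$ in increasing order, and let $\mathcal G$ be the $\sigma$-field that it generates. Mark each point with an independent copy of $(\xi_1,\xi_2)$. A point $v\in(0,n)$ represents the observation $F^{-1}(v/n)$, and its marks are its two weights. For second moment calculations, each point also carries a second, independent pair of marks. Put

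$$
\ell=\log n,\qquad H=n^{2/3}\ell,\qquad \varepsilon_n=n^{-1/3}\ell^2,\qquad k_n=\lfloor n^{2/3}\rfloor.
$$

Let $\Omega_n$ be the following event: in every subinterval of $[0,n]$, of length $u$ say, the number of points and the sum of each kind of mark differ from $u$ by at most $\ell\sqrt u+\ell^2$. Bernstein's inequality for intervals with integer endpoints, together with monotonicity, gives $P(\Omega_n^c)\le e^{-c\ell^2}$. By the Cauchy–Schwarz inequality, $\Omega_n^c$ contributes less than any power of $n$ to the expectations below, and we omit these contributions.

Fix a point $v$ with $x=F^{-1}(v/n)\in I$. Let $\Gamma^+_j$ and $\Gamma^-_j$ be the distances to the $j$th points on its right and left. Let $T^+(u)$ and $T^-(u)$ be the vector sums of the marks in $(v,v+u]$ and $(v-u,v]$, and put $T^s_j=T^s(\Gamma_j^s)$.

Call the spacing $v_j-v_{j-1}$, together with the marks at $v_j$, the $j$th *increment*. The right walk from $v_i$ uses increments $i+1,i+2,\ldots$, and the left walk uses increments $i,i-1,\ldots$. By the Mecke formula [Last and Penrose (2018), Chapter 4], expected sums over points may be computed by treating these as two independent walks of the kind studied in Section 2.

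Set

$$
\phi^s(u)=nf(x)\bigl|F^{-1}\{(v+su)/n\}-x\bigr|,\qquad N=\{2nf(x)^2/|f'(x)|\}^{2/3}.
$$

Taylor's theorem gives (2.5), uniformly in $x\in I$. Define $R^\pm$ by (2.6).

**Lemma 3.1.** *For large $n$, the following holds on $\Omega_n$. An observation $x\in I$ is a knot of the $r$th estimator if and only if $R_r^++R_r^-<0$. In that case $|R^\pm_r|\le C\ell$ and*

$$
s\{T^s_r(u)-u\}<\varepsilon_nu,\qquad 0<u\le H,\quad s=\pm. \tag{3.2}
$$

*In particular, both walks from a common knot satisfy $\tau(\varepsilon_n)>k_n$.*

**Proof.** The chord slopes in (3.1) are $nf(x)q^s(u)$, where $q^s(u)=T_r^s(u)/\phi^s(u)$. Points beyond the support of $f$ may be ignored.

Since $F$ is concave, $su/\phi^s(u)$ is nonincreasing in $u$. By (2.5), it falls by at least $cH/n$ between $H/2$ and $H$. On $\Omega_n$, uniformly in $u\ge H/2$,

$$
T_r^s(u)/u=1+O(\ell H^{-1/2})=1+o(H/n).
$$

Hence $sq^s(u)<sq^s(H/2)$ for $u\ge H$. The extremes in (3.1) are therefore attained at observations within distance $H$ of $v$, and they equal $nf(x)(1+sR^s_r/\sqrt N)$. This proves the equivalence.

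Also, $R^s_r\ge\sqrt N s\{q^s(H)-1\}\ge-C\ell$. If the sum $R_r^++R_r^-$ is negative, both terms are thus at most $C\ell$. Then, for $u\le H$,

$$
s\{T_r^s(u)-u\}\le s\{\phi^s(u)-u\}+C\ell N^{-1/2}\phi^s(u)\le Cn^{-1/3}\ell u,
$$

which gives (3.2). The last assertion follows because $\Gamma^s_{k_n}\le H$ on $\Omega_n$. ∎

Let $Y_i$ indicate that $v_i$ represents an observation in $B$ for which $R^++R^-<0$. It depends only on the marked points within distance $H$ of $v_i$. Put

$$
K=\sum_iY_i,\qquad p_i=E(Y_i\mid\mathcal G),\qquad \mu_n=EK.
$$

Corollary 2.4 holds along every sequence that satisfies (2.5), and hence uniformly in $x\in I$. By Lemma 3.1, its truncation has no effect on $\Omega_n$. The Mecke formula now gives

$$
\mu_n\sim\kappa_0\int_Bnf(x)\Bigl\{\frac{|f'(x)|}{2nf(x)^2}\Bigr\}^{\beta}dx. \tag{3.3}
$$

This is (1.2) with $\kappa=2^{-\beta}\kappa_0$.

### 3.3. Poisson approximation

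We first show that no observation is likely to be a common knot, even given the data. Mallein and Miłoś (2018) found the polynomial decay of the probability that one walk stays above a typical realization of another. We need only an upper bound, but it must hold at all observations at once. The proof is in the Appendix.

**Lemma 3.2.** *There is a $c_1>0$ for which $P(\max_ip_i>n^{-c_1})=O(n^{-6})$.*

Write $i\sim j$ if $|v_i-v_j|\le2H$, allowing $i=j$, and put

$$
b_1=E\sum_{i\sim j}p_ip_j,\qquad b_2=E\sum_{i\sim j,\ i\ne j}Y_iY_j.
$$

**Lemma 3.3.** *For some $c>0$, $b_1+b_2=O(n^{-c}\mu_n)$. Also, $\operatorname{Var}(\sum_ip_i)\le b_1$.*

**Proof.** Let $Y'_j$ be computed from the second pair of marks, so that $p_ip_j=E(Y_iY_j'\mid\mathcal G)$. By symmetry, take $j=i+d$ with $d\ge0$. On $\Omega_n$, $i\sim j$ implies $d\le3H$. Let $\eta=\min(1/6,c_1/2)$, and note that $n\varepsilon_n^{2\alpha}\le C\mu_n\ell^{4\alpha}$.

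*Terms with $d>n^\eta$.* Put $k=\min(\lfloor d/2\rfloor,k_n)$. On $\Omega_n$, either of $Y_iY_j=1$ and $Y_iY'_j=1$ forces four events. The left walk from $v_i$ and the right walk from $v_j$ have $\tau(\varepsilon_n)>k_n$. The right walk from $v_i$ and the left walk from $v_j$ have $\tau(\varepsilon_n)>k$. These events involve disjoint sets of increments. By (2.4), the contribution to $b_1$ or $b_2$ is at most

$$
Cn\varepsilon_n^{2\alpha}\sum_{n^\eta<d\le3H}(d^{-\alpha}+\varepsilon_n^{2\alpha})\le C\mu_n\ell^{4\alpha}\{n^{-\eta(\alpha-1)}+H\varepsilon_n^{2\alpha}\}.
$$

This is $O(n^{-c}\mu_n)$ because $\alpha>1$.

*Terms of $b_2$ with $1\le d\le n^\eta$.* Let $\Gamma$ and $T$ be the sums of the spacings and of the first marks over increments $i+1,\ldots,i+d$. Applying (3.2) at both ends gives $|T-\Gamma|<\varepsilon_n\Gamma$. The variables $T$ and $\Gamma$ are independent, and the density of $\log\Gamma$ is at most $d^de^{-d}/(d-1)!\le\sqrt d$. So this event has probability at most $C\varepsilon_n\sqrt d$. It is independent of the two outer walks, and the contribution is at most

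$$
Cn\varepsilon_n^{2\alpha+1}n^{3\eta/2}=O(n^{-c}\mu_n).
$$

*Terms of $b_1$ with $0\le d\le n^\eta$.* Their sum is at most $(n^\eta+1)\max_jp_j\sum_ip_i$. By Lemma 3.2 and the Cauchy–Schwarz inequality, its expectation is $O(n^{\eta-c_1}\mu_n+n^{-1})$. This suffices because $\beta<4/3$.

Finally, $p_i$ and $p_j$ depend on disjoint windows when $i\not\sim j$. The bivariate Mecke formula gives $E\sum_{i\not\sim j}p_ip_j\le\mu_n^2$, and the variance bound follows. ∎

**Theorem 3.1.** *Consider any two independent schemes with $\sigma_1\sigma_2>1$, and define $\rho$ and $\beta$ by (2.1) and (1.1). There are constants $\mu_n$ satisfying (1.2), with $\kappa\in(0,\infty)$ depending only on the laws of $\xi_1$ and $\xi_2$, such that*

$$
\sup_{A\subseteq\{0,1,\ldots\}}\bigl|P^*[K_n(B)\in A]-\operatorname{Po}(\mu_n)(A)\bigr|\stackrel{P}{\to}0. \tag{3.4}
$$

*Here $\operatorname{Po}(\mu)$ is the Poisson law with mean $\mu$.*

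**Proof.** We first compare the two models. Let $L\in\mathbb Z^q$, $q\le3$, record the number of points in $(0,n)$ and, for each scheme of type (b) or (c), the sum of the integers $\lambda\xi$ over these points. Conditioning on $L=l_n$, where $l_n$ lists $n$ and the resample sizes, produces the actual model. Note that $l_n=EL+O(1)$.

Choose a compact interval $J\subset(0,\infty)$ with $I$ in its interior. Then $0<\int_Jf<1$. Write $L=L'+L''$, where $L'$ comes from the observations in $J$, and put $U=(L'-EL')/\sqrt n$.

Each of $L$ and $L''$ is a sum of $n$ i.i.d. compound Poisson vectors, whose support contains $0$ and generates $\mathbb Z^q$. The lattice local limit theorem therefore applies to both. Let $\varphi$ and $\varphi_1$ be the respective limiting normal densities. The actual law of the marked observations in $J$ has a density with respect to their law in the Poisson model, namely

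$$
\frac{P(L''=l_n-L'\mid L')}{P(L=l_n)}=\Lambda(U)+o(1),\qquad \Lambda(u)=\frac{\varphi_1(-u)}{\varphi(0)}. \tag{3.5}
$$

The error is uniform, and $\Lambda$ is bounded and Lipschitz. Since $P(L=l_n)\ge cn^{-3/2}$, the event $\Omega_n$ has probability tending to one in the actual model too. By Lemma 3.1, we may replace $K_n(B)$ by $K$.

For large $n$, $K$ depends only on the marked observations in $J$. Since the weights are exchangeable, its law under $P^*$ depends only on the observations in $J$. So does the set

$$
A=\{k:P^*(K=k)>\operatorname{Po}(\mu_n)\{k\}\},
$$

which attains the supremum. By (3.5), it suffices to show in the Poisson model that, uniformly over $\mathcal G$-measurable sets $A$,

$$
E\bigl[\Lambda(U)\{1_A(K)-\operatorname{Po}(\mu_n)(A)\}\bigr]\to0. \tag{3.6}
$$

Let $h$ solve the Stein equation $\mu_nh(k+1)-kh(k)=1_A(k)-\operatorname{Po}(\mu_n)(A)$. It satisfies $|h|\le2\mu_n^{-1/2}$ and $|h(k+1)-h(k)|\le\mu_n^{-1}$ [Barbour, Holst and Janson (1992), Lemma 1.1.1]. With $K^{(i)}=\sum_{j\not\sim i}Y_j$, the expression in braces in (3.6) equals

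$$
\begin{aligned}
&\Bigl(\mu_n-\sum_ip_i\Bigr)h(K+1)+\sum_ip_i\{h(K+1)-h(K^{(i)}+1)\}\\
&\qquad-\sum_iY_i\{h(K)-h(K^{(i)}+1)\}+\sum_i(p_i-Y_i)h(K^{(i)}+1).
\end{aligned}
$$

The expected absolute values of the first three terms are at most $2(b_1/\mu_n)^{1/2}$, $b_1/\mu_n$ and $b_2/\mu_n$. They tend to zero by Lemma 3.3.

For the fourth term, let $U^{(i)}$ be obtained from $U$ by replacing the marks within distance $H$ of $v_i$ by their means. Given $\mathcal G$, $Y_i$ is independent of $(K^{(i)},U^{(i)})$. In the $i$th summand, $\Lambda(U)$ may thus be replaced by $\Lambda(U)-\Lambda(U^{(i)})$ without changing the expectation. On $\Omega_n$,

$$
|U-U^{(i)}|\le C\ell\sqrt{H/n}=Cn^{-1/6}\ell^{3/2}.
$$

Since $E\sum_i(p_i+Y_i)=2\mu_n$, the fourth term contributes at most $C\mu_n^{1/2}n^{-1/6}\ell^{3/2}$. This tends to zero because $1-\beta<1/3$. ∎

### 3.4. Bootstrapping from the EDF

Compare $\tilde f_n$ with the estimator computed from $m=\lambda n+O(1)$ draws from the EDF. Then $\rho^2=\lambda/(1+\lambda)$. Since $\beta<1$ exactly when $\rho>1/2$, Theorem 3.1 gives the following at once.

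**Corollary 3.4.** (i) *If $\lambda>1/3$, then $\mu_n\to\infty$, $K_n(I)/\mu_n\stackrel{P}{\to}1$, and the conditional law of $\{K_n(I)-\mu_n\}/\sqrt{\mu_n}$ converges in probability to the standard normal law. In particular, for $m=n$,*

$$
n^{-1/9}K_n(I)\stackrel{P}{\to}\kappa\int_I|f'|^{8/9}f^{-7/9}.
$$

(ii) *If $\lambda=1/3$, the conditional law of $K_n(I)$ converges in probability to the Poisson law with mean $\kappa\log\{f(x_1)/f(x_2)\}$.*

(iii) *If $\lambda<1/3$, then $P[K_n(I)=0]\to1$.*

**Corollary 3.5.** *Take two independent $n$ out of $n$ bootstrap samples from the EDF. The conditional law of the point process of their common knots in $I$ converges weakly, in probability, to that of a Poisson process with intensity $\kappa|f'|/f$. The same holds, with its own constant, for any pair of schemes with $\sigma_1^2\sigma_2^2=4$.*

**Proof.** Here $\rho=1/2$ and $\beta=1$. Consider the countable class of finite unions of intervals with rational endpoints, intersected with $I$. Every subsequence has a further subsequence along which, almost surely, the conditional law of $K_n(B)$ converges to $\operatorname{Po}(\kappa\int_B|f'|/f)$ for all $B$ in this class. When the limit is a simple point process, convergence of these one-dimensional laws implies weak convergence [Kallenberg (2002), Chapter 16]. ∎

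Two Bayesian bootstrap replicates and two independent half-samples are further critical pairs.

## 4. Increasing the sample size

Let $\mathcal K_n$ be the set of knots of $\tilde f_n$ in $I$. The first $n$ of $\lfloor\theta n\rfloor$ observations are distributed as a random subsample, so Theorem 3.1 applies with $\rho=\theta^{-1/2}$. The size of $\mathcal K_n\cap\mathcal K_{\lfloor\theta n\rfloor}$ therefore tends to infinity in probability if $1<\theta<4$, has a Poisson limit if $\theta=4$, and tends to zero if $\theta>4$.

A knot can disappear and return, so this does not yet determine

$$
M_n=\sup\{k\ge n:\mathcal K_k\cap\mathcal K_n\ne\varnothing\},
$$

where $\sup\varnothing=n$. For that we need a bound that is uniform in the correlation and allows some slack in the boundary.

**Lemma 4.1.** *Fix $\rho\in(0,1)$, with $\alpha$ as in (1.1). Let $(\mathbb W_1,\mathbb W_2)$ be a planar Brownian motion whose coordinates are standard and have correlation at most $\rho$. For large $\ell$ and $1\le k\le e^\ell$,*

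$$
P\bigl[\mathbb W_1(u)\vee\mathbb W_2(u)\le20(\ell^2+\ell^{-2}\sqrt u)\text{ for all }u\le k\bigr]\le C(\ell^4/k)^{\alpha/2}.
$$

*For a single standard Brownian motion the bound holds with $\alpha=1$.*

**Proof.** By Slepian's inequality, we may take the correlation to be $\rho$. The boundary is at most $21\ell^2+\psi(u)$, where $\psi(u)=20\ell^{-2}(\sqrt{1+u}-1)$.

We have $\int_0^k\psi'^2=O(\ell^{-3})$. The Cameron–Martin log-likelihood ratio for the shift by $\psi\mathbf 1$ is thus normal, with mean and variance $O(\ell^{-3})$ under either law. It exceeds $1$ with probability at most $e^{-c\ell^3}$. So the probability in question is at most

$$
e\,P[\mathbb W_1\vee\mathbb W_2\le21\ell^2\text{ on }[0,k]]+e^{-c\ell^3}.
$$

From a fixed starting point, the exit time of standard planar Brownian motion from a wedge of angle $\pi/\alpha$ has tail $O(t^{-\alpha/2})$ [DeBlassie (1987)]. A linear change of coordinates and Brownian scaling finish the proof. In one dimension, use the reflection principle instead. ∎

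**Theorem 4.1.** *As $n\to\infty$, $M_n/n\to4$ in probability.*

**Proof.** The lower bound follows from the first paragraph of this section. For the upper bound, fix $\theta>4$. Let $\alpha>3/2$ correspond to $\rho=\theta^{-1/2}$, and choose $\eta\in(0,1)$ with $(2-\eta)\alpha>3$.

Let $\Pi$ be a unit-rate Poisson process on $[0,1]\times[0,\infty)$. A point $(v,t)$ represents the observation $F^{-1}(v)$, arriving at time $t$. Write $\bar\Pi(A)=\Pi(A)-|A|$, where $|A|$ is area. Put

$$
t_0=n-n^{2/3},\qquad t_1=\theta t_0,\qquad \ell_i=\log t_i,\qquad t_{i+1}=t_i(1+\ell_i^{-6})\quad(i\ge1).
$$

For $i\ge0$, call $[t_i,t_i(1+\ell_i^{-6})]$ *epoch $i$*. There are $O(\log^6t)$ epochs in $[t,2t]$. With probability tending to one, the $n$th observation arrives in epoch $0$, and only $\theta n+o(n)$ observations arrive by time $t_1$. It thus suffices to rule out an observation in $I$ that is a knot both at some time in epoch $0$ and at some time in a later epoch.

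By Bernstein's inequality on a grid, with probability tending to one,

$$
|\bar\Pi(A)|\le\ell_i|A|^{1/2}+\ell_i^2\quad\text{for all }i\ge0\text{ and all rectangles }A\subseteq[0,1]\times[0,2t_i]. \tag{4.1}
$$

On this event the deterministic Lemma 3.1 applies at every time $t$ in every epoch, with unit weights and with $t$ in place of $n$.

Suppose that $v\in F(I)$ gives a knot at a time $t$ in epoch $i$. Let $J_h^+=(v,v+h)$ and $J_h^-=(v-h,v)$, and put $h_i=t_i^{-1/3}\ell_i^{-8}$. By (3.2),

$$
s\bar\Pi(J_h^s\times[0,t])\le2\ell_i^{-2}\sqrt{t_ih}+1,\qquad 0<h\le h_i.
$$

Let $\Delta_i=[0,t_i]$ if $t_i\le n^{1+\eta}$, and $\Delta_i=(t_0,t_i]$ otherwise. For large $n$, the set $[0,t]\setminus\Delta_i$ consists of at most two intervals, each of length at most $t_i\ell_i^{-6}$. Hence (4.1) gives

$$
s\bar\Pi(J_h^s\times\Delta_i)\le4\ell_i^{-2}\sqrt{t_ih}+3\ell_i^2,\qquad 0<h\le h_i. \tag{4.2}
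$$

For fixed $v$, let $P_i^s$ be the probability that (4.2) holds on side $s$ for both epoch $0$ and epoch $i$. The two sides are independent, and a knot in epoch $0$ has arrived by time $2t_0$. By the Mecke formula, it remains to show that

$$
2t_0\sum_{i\ge1}P_i^+P_i^-\to0. \tag{4.3}
$$

We use the embedding of Komlós, Major and Tusnády (1975, 1976). A centered unit-rate Poisson process can be coupled with a Brownian motion so that they differ by at most $\log^2t$ on $[0,t]$, except with probability $e^{-c\log^2t}$.

Suppose first that $t_i\le n^{1+\eta}$. Apply the embedding separately to the time strips $[0,t_0]$ and $(t_0,t_i]$. Use $u=t_0h$ as the parameter, and multiply (4.2) for epoch $i$ by $\sqrt{t_0/t_i}$. The result is the event of Lemma 4.1, with $\ell=\ell_0$, correlation $\sqrt{t_0/t_i}\le\theta^{-1/2}$, and $k=t_0h_i\ge n^{(2-\eta)/3-o(1)}$. There are $O(\log^7n)$ such epochs. Their contribution to (4.3) is at most $n^{1-(2-\eta)\alpha/3+o(1)}$, which tends to zero.

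If $t_i>n^{1+\eta}$, then $\Delta_0$ and $\Delta_i$ are disjoint, and the two conditions are independent. The embedding and the one-dimensional case of Lemma 4.1 give $P_i^s\le C\ell_i^{12}(t_0t_i)^{-1/3}$. These epochs contribute at most $Cn^{1/3}\sum_i\ell_i^{24}t_i^{-2/3}$, which also tends to zero. ∎

## 5. Discussion

The conditional law in Corollary 3.5 has a nonrandom limit. In contrast, Sen, Banerjee and Woodroofe (2010) showed that the conditional law of the localized bootstrap EDF has no limit in probability. The difference comes from averaging. Their process depends on the data in one window, while a common knot may occur in any of about $n^{1/3}$ windows. Lemmas 3.2 and 3.3 show that no small group of windows dominates.

The exponents depend on the schemes only through the product $\sigma_1^2\sigma_2^2$, and the critical value is $4$. At that value the wedge has angle $2\pi/3$. The chance that a given observation is a common knot is then of order $(n^{2/3})^{-3/2}=n^{-1}$, which exactly balances the number of observations. Resampling from a continuous law, such as the least concave majorant or a smoothed version of it, almost surely reproduces no knot.

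Our results have some limits. The constant $\kappa$ is identified by (2.9) and (3.3), but we have no closed form for it. The theorems concern compact intervals on which $f'<0$, and they do not cover flat parts of $f$ or the ends of its support. Finally, the powers of $n$ involved are small, so the thresholds at $n/3$ and $4n$ should be expected to appear only gradually in finite samples.

## Appendix

**Proof of Lemma 2.1.** (i) For $z\in Q$, let $\tau^z$ be the exit time of $z+S_j$ from $Q$. We use Theorems 1 and 3 and Example 2 of Denisov and Wachtel (2015). They apply to a centered planar walk with correlation $\rho\in(0,1)$ and a finite moment of order greater than two. Suppose that the walk from $z$ can, with positive probability and without leaving $Q$, reach arbitrarily distant points $y$ with $\operatorname{dist}(y,\partial Q)\ge c|y|$. Then $k^{\alpha/2}P(\tau^z>k)$ has a positive finite limit. Moreover, given $\tau^z>k$, $S_k/\sqrt k$ has a limit law with a positive density on $Q$, which depends only on $\Sigma$.

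For either sign, our steps fall in some compact subset of $Q$ with positive probability. So these conclusions hold for every $z\in Q$.

In particular, $P(\tau^{\mathbf 1}>j,\ \mathbf 1+S_j\ge\sqrt j\,\mathbf 1)\ge cj^{-\alpha/2}$ for $j\ge j_0$. Take $j=j_0+\lceil|z|^2\rceil$. The Markov property and monotonicity in the starting point give

$$
cj^{-\alpha/2}P(\tau^z>k)\le P(\tau^{\mathbf 1}>j+k)\le Ck^{-\alpha/2}.
$$

Thus $k^{\alpha/2}P(\tau^z>k)\le C(1+|z|)^\alpha$. Part (i) follows by conditioning on $S_1$ and using dominated convergence.

(ii) By (i), we may assume $z\ge1$. Write $\Xi_j=(\Gamma_j-j,S_j)$, with the norm for which $\|\Xi_k\|=Z_k\sqrt k$. Bernstein's inequality gives $P(\|\Xi_j\|\ge y\sqrt j)\le Ce^{-cy}$ for all $j\ge1$ and $y\ge0$.

Put $j_i=\lfloor2^{-i}k\rfloor$. If $Z_k\ge z$, then for some $i\ge0$ with $j_i\ge1$,

$$
\|\Xi_{j_i}-\Xi_{j_{i+1}}\|\ge(1-2^{-1/4})2^{-i/4}z\sqrt k\ge c\,2^{i/4}z\sqrt{j_i}.
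$$

This event is independent of $\{\tau>j_{i+1}\}$. The latter has probability at most $C2^ik^{-\alpha/2}$, by (i) and because $\alpha<2$. Therefore

$$
P(\tau>k,Z_k\ge z)\le Ck^{-\alpha/2}\sum_{i\ge0}2^i\exp(-c2^{i/4}z)\le Ck^{-\alpha/2}e^{-cz}.\qquad∎
$$

**Proof of Lemma 3.2.** Consider the right walk from a point $v_i$. Let $\mathcal E$ be the event that $T_{j,2}<(1+\varepsilon_n)\Gamma_j$ for $1\le j\le k_n$. By Lemma 3.1,

$$
p_i\le P(\mathcal E\mid\mathcal G)+P(\Omega_n^c\mid\mathcal G).
$$

By Markov's inequality, the last term exceeds $n^{-1}$ with probability $O(n^{-6})$. By the Mecke formula, it remains to show that $P(\mathcal E\mid\mathcal G)\le n^{-c}$ outside a set of spacings of probability at most $n^{-7}$.

Let $M=\lfloor\log_4n^{1/3}\rfloor$. For $0\le l\le M$, put

$$
U_l=2^{-l}(T_{4^l,2}-4^l),\qquad U'_l=2^{-l}(\Gamma_{4^l}-4^l).
$$

Then $U_l=U_{l-1}/2+\chi_l$, with $U_{-1}=0$. The $\chi_l$ are independent, and $\sup_lEe^{t|\chi_l|}<\infty$ for some $t>0$. Also, $\sum_l|U_l|\le2\sum_l|\chi_l|$. The sequence $U'$ has the same structure.

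Call either sequence *regular* if at most $M/4$ of its terms exceed $A$ in absolute value. By the exponential Markov inequality, each is irregular with probability at most $C^{M+1}e^{-tAM/8}$. Fix $A$ so large that this is at most $n^{-7}$ for large $n$.

Now condition on spacings for which $U'$ is regular. Since $\sigma_2>1$, the central limit theorem gives $l_0$ and $c_0>0$ such that $P(\chi_l>2A+1)\ge c_0$ for $l\ge l_0$. Call $l\in[l_0,M]$ a *trial* if $|U_l'|\le A$ and $|U_{l-1}|\le A$. Whether $l$ is a trial is determined before $\chi_l$ is revealed.

On $\mathcal E$, at every trial and for large $n$,

$$
U_l<(1+\varepsilon_n)U'_l+\varepsilon_n2^l\le A+1,
$$

so that $\chi_l\le2A+1$. If $U$ is regular, there are at least $M/2-l_0$ trials. Hence

$$
P(\mathcal E\mid\mathcal G)\le n^{-7}+(1-c_0)^{M/2-l_0}\le n^{-c}.\qquad∎
$$
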